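# A ONE-STEP PROOF OF THE LIPSCHITZ VALUE BOUNDS FOR HIDDEN-PARAMETER MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Hidden-Parameter MDP (HiP-MDP) is a collection of control tasks indexed by a quantity that the agent must estimate. The estimate can be passed to a model (*model transfer*) or to a policy (*policy transfer*). Fu et al. (2023) analyze both uses by showing that the value function is Lipschitz in the state, the action and the parameter. We give a simpler proof of this result. We consider the largest amount $c$ by which the value function violates the desired inequality, and one Bellman step gives $c\le\gamma c$. No value iteration or recurrence for Lipschitz constants is needed. The same step then gives both transfer bounds at once. The proof covers stochastic policies and unbounded rewards. It recovers the published constants, except for one in the model transfer bound, which we show to be incorrect and replace by a tight one.

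## 1 INTRODUCTION

In a HiP-MDP (Doshi-Velez & Konidaris, 2016), related tasks share their states and actions, while their dynamics and rewards depend on an unobserved parameter. An agent facing a new task estimates this parameter and gives the estimate to a simulator or directly to a policy. In either case one wants to know how much an inaccurate estimate can change the return.

Fu et al. (2023) answer this question through Lipschitz continuity of the value function. Their main result has three parts. Their Theorem 3.1 treats states and actions, and their Theorems 4.3 and 5.2 treat the parameter under model and policy transfer.

The usual proofs of such results share a detour. The Bellman equation bounds the Lipschitz constant $K$ of the value function by an inequality $K\le\alpha+\beta K$ with $\beta<1$. Since $K=\infty$ also satisfies this inequality, one introduces a sequence of Lipschitz approximations, follows their constants by induction, solves the recurrence and passes to the limit. We avoid the detour by fixing the slope and estimating the *additive* error in the Lipschitz inequality. This error is finite for every bounded function, even a discontinuous one, so we can work with the value function itself.

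We prove Theorems 3.1 and 5.2 of Fu et al. with their stated constants. Their Theorem 4.3 is false as printed (Claim 4.3), and we prove it with the state constant of $V$ in place of that of $Q$. The complete proofs of these three statements are in the main text. We also derive the consequences for optimal policies, one of which needs a correction by a factor of $\gamma$.

## 2 BACKGROUND AND RELATED WORK

The state, action and parameter spaces $S,A,\Theta$ are Polish, and $d$ denotes each of their metrics. The discount is $\gamma\in[0,1)$. Functions and kernels are Borel, and the distributions defining the model and the policy have finite first moments. The Wasserstein distance is
$$W(\mu,\nu)=\inf\{\mathbb E\,d(X,Y): X\sim\mu,\ Y\sim\nu\}.$$

Let $\Omega$ be a set of distributions on $\Theta$, with finite first moments, that contains the point masses. For $\omega\in\Omega$, let $R_\omega(s,a)\in\mathbb R$ and $T_\omega(s,a)$ be the reward and the next-state distribution, averaged over $\theta\sim\omega$. A policy given the parameter $\eta\in\Omega$ draws its action from $\pi_\eta(s)$.

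**Definition 2.1.** The HiP-MDP and the policy are *Lipschitz* if, for all arguments,
$$
\begin{aligned}
|R_\omega(s,a)-R_{\omega'}(s',a')|&\le K_R^S\,d(s,s')+K_R^A\,d(a,a')+K_R^\Omega\,W(\omega,\omega'),\\
W\big(T_\omega(s,a),T_{\omega'}(s',a')\big)&\le K_T^S\,d(s,s')+K_T^A\,d(a,a')+K_T^\Omega\,W(\omega,\omega'),\\
W\big(\pi_\eta(s),\pi_{\eta'}(s')\big)&\le K_\pi^S\,d(s,s')+K_\pi^\Omega\,W(\eta,\eta').
\end{aligned}
$$

By the triangle inequality, this is equivalent to Definitions 2.2 and 2.3 of Fu et al. Our proofs use these inequalities only, and not the fact that $R_\omega$ and $T_\omega$ are averages.

For a pair $(\omega,\eta)$, let $V$ and $Q$ be the expected discounted returns of $\pi_\eta$ in the model $(R_\omega,T_\omega)$. The returns are understood to converge absolutely, which is automatic under the hypotheses of Theorem 3.1 (Claim B.1). They satisfy the Bellman equations
$$
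Q(s,a)=R_\omega(s,a)+\gamma\,\mathbb E_{x\sim T_\omega(s,a)}V(x),\qquad V(s)=\mathbb E_{a\sim\pi_\eta(s)}Q(s,a).\tag{1}
$$
We write $K_V^S,K_Q^S,K_Q^A$ for their smallest Lipschitz constants in the indicated variable. Our bounds hold for each pair, so they also hold after taking suprema over the parameters. Appendix C covers the alternative convention in which the values themselves are averaged over $\theta$.

Our one tool is the elementary direction of Kantorovich duality (Villani, 2008).

**Lemma 2.2 (Averaging).** *Let $f$ be $\mu$-integrable, let $g$ be $\nu$-integrable, and let $\ell\ge0$. If $|f(x)-g(y)|\le\ell\,d(x,y)+c$ for all $x,y$, then*
$$|\mathbb E_\mu f-\mathbb E_\nu g|\le \ell\,W(\mu,\nu)+c.$$

*Proof.* Take expectations under a coupling of $\mu$ and $\nu$, and then the infimum over couplings. □

The lemma requires no continuity of $f$ or $g$.

Lipschitz value functions were studied by Hinderer (2005), Rachelson & Lagoudakis (2010), Pirotta et al. (2015) and Asadi et al. (2018). The shortest argument we know with separate state and action constants is that of Dann et al. (2026, Proposition 16), which works with the Bellman operator on $V$ alone. Appendix A compares the approaches.

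The device in Section 3, taking the supremum of $V(s)-V(s')$ minus a comparison function, is the *doubling of variables* used for viscosity solutions (Ishii & Lions, 1990). Luiro & Parviainen (2018) combine it with couplings for the dynamic programming equations of stochastic games. Bounds on value differences by behavioral metrics are also close in spirit (Ferns et al., 2004), especially the coinductive argument of Castro et al. (2021).

The argument in Section 4 is the familiar supremum-norm proof of a simulation lemma (Kearns & Singh, 2002; Zhou et al., 2024, Theorem 2.4), arranged so that the policy may change as well. For a change of policy alone, Maran et al. (2023) obtain a similar bound from the performance difference lemma. We claim none of these devices. Our contribution is the short proof of the HiP-MDP theorem that they allow, together with the corrections.

## 3 LIPSCHITZ CONTINUITY IN STATES AND ACTIONS

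We first hold the parameters fixed. Assume $\gamma(K_T^S+K_\pi^SK_T^A)<1$, and set
$$
L=\frac{K_R^S+K_\pi^SK_R^A}{1-\gamma(K_T^S+K_\pi^SK_T^A)},\qquad L_S=K_R^S+\gamma LK_T^S,\qquad L_A=K_R^A+\gamma LK_T^A.
$$
The number $L$ is chosen so that $L_S+K_\pi^SL_A=L$.

**Theorem 3.1** (Fu et al., Theorem 3.1). *If the HiP-MDP and the policy are Lipschitz and $\gamma(K_T^S+K_\pi^SK_T^A)<1$, then*
$$
\begin{aligned}
K_Q^A&\le L_A=\frac{K_R^A-\gamma(K_R^AK_T^S-K_R^SK_T^A)}{1-\gamma(K_T^S+K_\pi^SK_T^A)},\\
K_Q^S&\le L_S=\frac{K_R^S-\gamma K_\pi^S(K_R^SK_T^A-K_R^AK_T^S)}{1-\gamma(K_T^S+K_\pi^SK_T^A)},\\
K_V^S&\le K_Q^S+K_\pi^SK_Q^A\le L.
\end{aligned}
$$

The two fractions are simply the definitions of $L_A$ and $L_S$ over a common denominator.

*Proof.* Suppose first that the reward is bounded. Then so is $V$, and there is a smallest $c\in[0,\infty)$ such that
$$
|V(s)-V(s')|\le L\,d(s,s')+c\qquad\text{for all }s,s'.\tag{2}
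$$
Average (2) over next states drawn from $T_\omega(s,a)$ and $T_\omega(s',a')$. By (1) and Definition 2.1,
$$
|Q(s,a)-Q(s',a')|\le L_S\,d(s,s')+L_A\,d(a,a')+\gamma c.\tag{3}
$$
Average (3) over actions drawn from $\pi_\eta(s)$ and $\pi_\eta(s')$:
$$
|V(s)-V(s')|\le (L_S+K_\pi^SL_A)\,d(s,s')+\gamma c=L\,d(s,s')+\gamma c.\tag{4}
$$
Minimality gives $c\le\gamma c$. Hence $c=0$, and (3) gives the first two bounds.

If the reward is unbounded, clip it to $[-N,N]$. This preserves Definition 2.1, and the two bounds survive as $N\to\infty$ by dominated convergence.

Finally, average $|Q(s,a)-Q(s',a')|\le K_Q^S\,d(s,s')+K_Q^A\,d(a,a')$ over actions to get the third bound. □

For optimal values, a supremum over actions replaces the second average, and $K_\pi^S$ disappears. Like Fu et al., we assume that $V^*$ and $Q^*$ are finite, satisfy the optimality equations and are the limits of value iteration. The statements about optimal values are proved in Appendix B.

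**Corollary 3.2** (Fu et al., Corollary 3.2). *In a Lipschitz HiP-MDP with $\gamma K_T^S<1$,*
$$
K_{V^*}^S\le K_{Q^*}^S\le L^*:=\frac{K_R^S}{1-\gamma K_T^S},\qquad K_{Q^*}^A\le L_A^*:=K_R^A+\gamma L^*K_T^A.
$$

## 4 BOUNDS FOR MODEL TRANSFER

We now let the parameters vary. The same two averages handle a change of model and a change of policy together. Let $V,Q$ and their constants belong to the pair $(\omega,\eta)$, and let $V',Q'$ belong to $(\omega',\eta')$.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, put*
$$
e_{\rm m}=(K_R^\Omega+\gamma K_V^SK_T^\Omega)\,W(\omega,\omega'),\qquad e_{\rm p}=K_Q^AK_\pi^\Omega\,W(\eta,\eta').
$$
*Then $\ \sup_s|V(s)-V'(s)|\le (e_{\rm m}+e_{\rm p})/(1-\gamma)$.*

*Proof.* Let $c=\sup_s|V(s)-V'(s)|$, and suppose it is finite. Then $|V(x)-V'(x')|\le K_V^S\,d(x,x')+c$. Averaging over next states drawn from $T_\omega(s,a')$ and $T_{\omega'}(s,a')$ gives $|Q(s,a')-Q'(s,a')|\le e_{\rm m}+\gamma c$. Therefore
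$$
|Q(s,a)-Q'(s,a')|\le K_Q^A\,d(a,a')+e_{\rm m}+\gamma c.
$$
Averaging over actions drawn from $\pi_\eta(s)$ and $\pi_{\eta'}(s)$ gives $c\le e_{\rm p}+e_{\rm m}+\gamma c$, as required.

It remains to see that $c$ is finite. This is clear for bounded rewards. For rewards clipped to $[-N,N]$, the bound just proved is uniform in $N$, because $K_V^S\le L$ and $K_Q^A\le L_A$. Letting $N\to\infty$ shows that $c$ is finite in general. □

In model transfer the policy is fixed, so we take $\eta=\eta'$.

**Corollary 4.2** (Fu et al., Theorem 4.3, corrected). *Under the hypotheses of Theorem 3.1, the value of a fixed policy is Lipschitz in the model's parameter, with*
$$
K_V^\Omega\le\frac{K_R^\Omega+\gamma K_V^SK_T^\Omega}{1-\gamma},\tag{5}
$$
*where $K_V^S\le L$ now denotes the supremum over models.*

The published bound has $K_Q^S$ in place of $K_V^S$. It follows from (5) whenever $K_V^S\le K_Q^S$, for example when $K_\pi^S=0$. It does not hold in general.

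**Claim 4.3.** *For every $\gamma\in(0,1)$, there is a HiP-MDP in which (5) is an equality and the bound with $K_Q^S$ fails.*

*Proof.* Let $S=A=\Theta=[0,1]$. The reward is $a$, the next state is $\theta$, and the policy plays $a=s$. Then $K_T^S=K_T^A=K_R^\Omega=0$ and $K_T^\Omega=K_\pi^S=1$, so the hypotheses hold. If $m$ is the mean of $\omega$, then
$$
Q(s,a)=a+\frac{\gamma m}{1-\gamma},\qquad V(s)=s+\frac{\gamma m}{1-\gamma}.
$$
Thus $K_V^S=1$ and $K_V^\Omega=\gamma/(1-\gamma)$, which is equality in (5). But $K_Q^S=0$, so the published bound is zero. □

The published derivation evaluates $Q$ at the next state with the action chosen at the current state. It therefore misses the policy's response to the change of state. The resulting bound for optimal values is unaffected.

**Lemma 4.4** (Fu et al., Lemma 4.5). *In a Lipschitz HiP-MDP with $\gamma K_T^S<1$, if $W(\omega,\hat\omega)\le\epsilon$, then*
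$$
\sup_s|V^*_\omega(s)-V^*_{\hat\omega}(s)|\le\frac{K_R^\Omega}{1-\gamma}\,\epsilon+\frac{\gamma K_R^SK_T^\Omega}{(1-\gamma)(1-\gamma K_T^S)}\,\epsilon.
$$

Integrating over an initial distribution gives the same bound for expected returns. As in the proof of Fu et al., each optimal policy is evaluated here in its own model.

## 5 BOUNDS FOR POLICY TRANSFER

In policy transfer the environment is fixed. We take $\omega=\omega'$ in Theorem 4.1, so that $e_{\rm m}=0$ and the constants $K_R^\Omega,K_T^\Omega$ are not used.

**Corollary 5.1** (Fu et al., Theorem 5.2). *Suppose the model is Lipschitz in states and actions, the policy is Lipschitz, and $\gamma(K_T^S+K_\pi^SK_T^A)<1$. Then the value is Lipschitz in the policy's parameter, with*
$$
K_V^\Omega\le\frac{K_\pi^\Omega K_Q^A}{1-\gamma},\tag{6}
$$
*where $K_Q^A\le L_A$ now denotes the supremum over parameters.*

A regret bound follows when the correctly parameterized policy is optimal.

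**Lemma 5.2.** *Consider a Lipschitz HiP-MDP with $\gamma K_T^S<1$. Let $\pi$ be $K_\pi^\Omega$-Lipschitz in its parameter, and let $\pi_\omega$ be optimal in the model $\omega$. Assume either bounded rewards or the hypotheses of Theorem 3.1. If $W(\omega,\hat\omega)\le\epsilon$, then the regret of $\pi_{\hat\omega}$ in the model $\omega$, from any initial state, is at most*
$$
\frac{K_\pi^\Omega L_A^*}{1-\gamma}\,\epsilon=\frac{K_\pi^\Omega(K_R^A+\gamma K_R^SK_T^A-\gamma K_T^SK_R^A)}{(1-\gamma)(1-\gamma K_T^S)}\,\epsilon.\tag{7}
$$

Lemma 5.3 of Fu et al. states $\gamma$ times this quantity, which omits the cost of the first action.

**Claim 5.3.** *The bounds (6) and (7) are attained. In particular, (7) cannot be multiplied by $\gamma$.*

**Summary.** An error in the model changes the next state, so its cost is governed by $K_V^S$. An error in the policy changes the current action, so its cost is governed by $K_Q^A$. When both errors are present, the two bounds add.

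## 6 CONCLUSION

The Lipschitz theorem for HiP-MDPs follows by averaging an inequality over next states and then over actions. Allowing an additive error in that inequality lets us apply the Bellman equations directly to the value function. For fixed parameters, discounting forces the error to vanish. For different parameters, it yields the transfer bounds.

## A COMPARISON WITH EARLIER PROOFS

Working with $V$ alone, as Dann et al. (2026) do, already reduces the two constants of Fu et al. to one. An estimate on that constant must still be supplemented by a proof that it is finite. Table 1 includes the standard way of doing this.

| | Fu et al. | Lipschitz constant of $V$ alone | This paper |
|---|---|---|---|
| Quantity estimated | two constants for each iterate $Q_n$ | one constant for each iterate $V_n$ | one additive error for $V$ itself |
| Recurrence | two-dimensional | scalar | none |
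| Convergence of value iteration | used | used | not used |
| Transfer bounds | two further recurrences | simulation and performance difference lemmas | the same two averages, once |

Table 1: Ingredients of the proofs of the main result.

One can also compare two trajectories and sum their reward differences, as Timor et al. (2026, Lemma 1) do. That route needs an estimate at each time step and the summation of a series. Our proof uses neither. Its only approximation is the clipping of unbounded rewards.

## B PROOFS OF THE SUPPLEMENTARY RESULTS

**Claim B.1.** *Under the hypotheses of Theorem 3.1, $\mathbb E\sum_t\gamma^t|R_\omega(s_t,a_t)|$ is finite from every initial state and every initial state-action pair.*

*Proof.* Let $U_N$ be the state value for the reward $\min(|R_\omega|,N)$. The bounded case of Theorem 3.1 shows that $U_N$ is $L$-Lipschitz. If $a_0$ and $s_1$ are the first action and the next state from $s$, then (1) gives
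$$
(1-\gamma)U_N(s)\le\mathbb E|R_\omega(s,a_0)|+\gamma L\,\mathbb E\,d(s,s_1).
$$
Both expectations are finite, because they integrate finite Lipschitz functions of $a_0$ against a distribution with finite first moment. By monotone convergence, the sum in the claim is a finite $L$-Lipschitz function of $s$. It is therefore integrable against $T_\omega(s,a)$, which handles an initial pair $(s,a)$. □

**Proof of Corollary 3.2 and Lemma 4.4.** Put $e=(K_R^\Omega+\gamma L^*K_T^\Omega)\,W(\omega,\hat\omega)$. Suppose two functions satisfy
$$
|v(s)-\hat v(s')|\le L^*d(s,s')+c\qquad\text{for all }s,s'.\tag{8}
$$
Form $q$ and $\hat q$ from them by the first equation of (1), in the models $\omega$ and $\hat\omega$. Since $K_R^S+\gamma L^*K_T^S=L^*$, averaging over next states gives
$$
|q(s,a)-\hat q(s',a')|\le L^*d(s,s')+L_A^*\,d(a,a')+e+\gamma c.\tag{9}
$$
Set $a=a'$. It follows that $\sup_a q$ and $\sup_a\hat q$ satisfy (8) with $e+\gamma c$ in place of $c$.

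For bounded optimal values, apply this to $(V^*_\omega,V^*_{\hat\omega})$ with the smallest $c$, and obtain $c\le e/(1-\gamma)$. In general, (8) with $c=e/(1-\gamma)$ holds for $v=\hat v=0$ and is preserved by each step of value iteration, so it holds in the limit.

Taking $s=s'$ proves Lemma 4.4. Taking $\hat\omega=\omega$ gives $e=c=0$, and (9) proves the bounds on $Q^*$. Finally, $K_{V^*}^S\le K_{Q^*}^S$ because $V^*=\sup_aQ^*$. □

**Proof of Lemma 5.2.** Apply the first paragraph of the proof of Theorem 4.1 to the pairs $(\omega,\omega)$ and $(\omega,\hat\omega)$. That paragraph does not use $K_\pi^S$, and it applies once $c$, $K_V^S$ and $K_Q^A$ are finite. Under either assumption of the lemma, $c$ is finite. Since $(V,Q)=(V^*_\omega,Q^*_\omega)$, Corollary 3.2 gives $K_V^S\le L^*$ and $K_Q^A\le L_A^*$. This proves (7). □

**Proof of Claim 5.3.** Let $S=A=\Theta=[0,1]$, and let $\Omega$ consist of the point masses. The next state is always $0$, the reward is $-|a-\theta|$, and the policy plays its estimate of $\theta$. Then $K_R^S=K_T^S=K_T^A=0$ and $K_R^A=K_Q^A=K_\pi^\Omega=1$. An estimate at distance $\epsilon$ from $\theta$ loses $\epsilon$ at every step. Its regret is $\epsilon/(1-\gamma)$, which gives equality in (6) and (7). □

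## C VALUES AVERAGED OVER THE HIDDEN PARAMETER

Fu et al. use the Bellman equations of the averaged model in their proofs, as we do. Their Section 2, however, defines the generalized values by averaging the values of individual tasks:
$$
\bar V_{\omega,\eta}(s)=\int V_{\delta_\theta,\eta}(s)\,\omega(d\theta),
$$
and likewise for $\bar Q$. The two conventions agree at point masses but can differ elsewhere. The main result holds under both.

Integration over $\theta$ cannot increase a Lipschitz constant in $s$, $a$ or $\eta$. The supremum over $\omega$ of any such constant of $\bar V$ or $\bar Q$ therefore equals its supremum over point masses. Thus Theorem 3.1 and Corollary 5.1 carry over, with all constants taken as suprema over the parameters.

For model transfer, Theorem 4.1 at point masses shows that $\theta\mapsto V_{\delta_\theta,\eta}(s)$ is Lipschitz with the constant in (5). Lemma 2.2 then replaces $d(\theta,\theta')$ by $W(\omega,\omega')$, which proves Corollary 4.2 for $\bar V$. The same two observations apply to Corollary 3.2 and Lemma 4.4.
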